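# Pivotal Auto-Encoders Without Self-Normalization: The Cost in Width and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse auto-encoder with $2n$ ReLU neurons denoises sparse signals in $\mathbb R^n$ at the optimal rate when its bias matches the noise level. One self-normalizing layer does so at all noise levels at once. We prove that ordinary networks of constant depth and comparable size cannot, whatever their weights, biases and skip connections. The setting is worst-case mean squared error under white Gaussian noise, for signals with at most $\delta n$ nonzero coefficients in an orthogonal transform, where $\delta$ is a small constant. To improve on the noisy input by a fixed factor at all noise levels, a ReLU network with a fixed number $L\ge2$ of hidden layers needs $n^{1+1/(2^{L-1}-1)}$ neurons, up to logarithms. With one hidden layer no width suffices. The same holds for all locally bounded activations with affine asymptotes. Our constructions show that the bound is tight up to logarithms for $L=2$, and that the least depth allowing nearly linear size is $\Theta(\log\log n)$. We also treat a bounded range of noise levels with a large ratio $\Lambda\le\sqrt n$. To reduce the error fourfold on this range, one hidden layer needs order $n\Lambda^2$ neurons, and order $n\Lambda^{2+\varepsilon}$ suffice, where $\varepsilon\to0$ as $\delta\to0$.

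**Index Terms.** Sparse auto-encoders, blind denoising, bias-free networks, depth hierarchy, square root lasso.

## I. Introduction

A sparse auto-encoder removes noise by transforming its input, suppressing the small coefficients, and transforming back. The underlying transform model is

$$y=x+\sigma\xi,\qquad \|Wx\|_0\le k,$$

where $x\in\mathbb R^n$ is the clean signal and $\xi$ is standard Gaussian noise. For an orthogonal transform $W$, the classical denoiser is

$$\hat x=W^{\mathsf T}S_t(Wy),\qquad S_t(u)=\mathrm{ReLU}(u-t)-\mathrm{ReLU}(-u-t).\tag{1}$$

It has one hidden layer of $2n$ neurons. With $t$ of order $\sigma\sqrt{\ln(n/k)}$, its worst-case error has the optimal order $\sigma^2k\ln(n/k)$ [2]. The bias $t$ must therefore follow the noise level.

Goldenstein, Sulam and Romano [1] removed this dependence with the Self Normalizing ReLU (NeLU), a layer that solves

$$\hat z=\arg\min_z\ \|z-Wy\|_2+\lambda\|z\|_1.\tag{2}$$

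The parameter $\lambda$ is pivotal, meaning that one value serves every $\sigma$. They compare NeLU with an ordinary auto-encoder of the same shape trained at one noise level, and they suggest multilayer models as a next step.

This leaves open whether a new kind of layer is needed. An ordinary network could be widened, deepened, stripped of its biases, or trained on all noise levels together. It might then estimate $\sigma$ internally at little cost, since $\sigma$ is a single number and most coefficients are pure noise.

**Contribution.** We show that the cost is polynomial at every constant depth. Fix a sufficiently small $\delta>0$ and let $k=\lfloor\delta n\rfloor$. The table counts neurons for large $n$, omitting logarithms and factors that depend only on $\delta$ and $L$. The Fibonacci numbers are indexed by $F_1=F_2=1$.

| Architecture | Noise levels | Necessary | Sufficient |
|---|---|---|---|
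| One NeLU layer | all | | $n$ |
| 1 hidden layer | $[\sigma_0,\Lambda\sigma_0]$ | $n\Lambda^2$ | $n\Lambda^{2+\varepsilon(\delta)}$ |
| 1 hidden layer | all | impossible | |
| 2 hidden layers | all | $n^2$ | $n^2$ |
| $L\ge3$ hidden layers | all | $n^{1+1/(2^{L-1}-1)}$ | $n^{1+1/(F_L-1)}$ |

In the second row, $25/\sqrt\delta\le\Lambda\le\sqrt n$, the required error is $n\sigma^2/4$, and $\varepsilon(\delta)\to0$ as $\delta\to0$. In the other rows, the lower bounds apply to any fixed improvement over returning $y$, while the upper bounds attain the optimal rate. The first row is essentially known and is included for comparison.

Thus **replacing one self-normalizing layer by a ReLU network of nearly linear size takes $\Theta(\log\log n)$ layers**. The lower bound rests on a rigidity theorem: a small network that reproduces all clean sparse signals is the identity on a full neighborhood of one of them. Near that signal it removes no noise.

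## II. Related work

### A. Square root lasso

Problem (2) is the square root lasso [3] with identity design. Derumigny [4] proved that the square root lasso attains the rate $\sigma^2k\ln(n/k)$ without knowledge of $\sigma$. Comminges et al. [5] studied adaptation to unknown noise for sparse vectors, including the estimation of $\sigma$ from the empirical characteristic function. We use that device in Section IV-C. These results show that an unknown noise level does not change the statistical rate. Our question concerns the size of the network that attains it.

### B. Blind denoising networks

Gnanasambandam and Chan [6] optimize the distribution of noise levels used in training. Mohan et al. [7] observed that deleting all biases improves generalization across noise levels. Kadkhodaie et al. [8] explain the success of optimal blind denoisers through low intrinsic dimension. Our lower bounds hold for all weights, and hence for every training procedure. For bias-free ReLU networks they apply even at a single noise level.

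### C. Depth and size of ReLU networks

Bamberger, Heckel and Krahmer [9] showed that one hidden ReLU layer cannot perform scale-invariant sparse recovery. They also showed that two layers can do so approximately, without specifying the width. Our impossibility result for one layer is a denoising analogue of theirs.

The closest deep lower bound is due to Safran [10]. Exact computation of the maximum with $L$ hidden layers needs width of order $n^{1+1/(2^{L-1}-1)}$. Dutta, Safran and Valiant [11] extend such bounds to other order statistics. They also show that the median can be approximated with constant depth and linear width, so bounds for exact computation need not survive in a statistical task.

We obtain Safran's exponent with no prescribed target function. A denoiser need not compute any order statistic, and an arbitrarily small fixed gain is enough for our bound. The proof in [10] removes a layer by fixing almost all inputs, which sparsity forbids here. We instead make the surviving nonlinearities local, following the pattern of the Boolean restrictions of Chaudhuri and Radhakrishnan [12].

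Our deep construction borrows the rapid reduction of candidates from parallel selection [13], [14], which was used for ReLU networks in [15]. Our shallow construction uses Barron's sampling method [16].

## III. Theory

A *network of depth $L$ and size $N$* has at most $N$ neurons in at most $L$ hidden layers. Neuron $j$ outputs $\psi_j(a_j)$. Its pre-activation $a_j$ is an affine function of the input and of all neurons in earlier layers. The output is affine in the input and all neurons. In a *ReLU network* every $\psi_j$ is ReLU. Such a network is *bias-free* if all these affine maps are linear.

**Assumption 1.** The transform $W$ is orthogonal and $\xi\sim\mathcal N(0,I_n)$.

This assumption is in force throughout. Replacing $f$ by $Wf(W^{\mathsf T}\cdot)$ preserves depth, size and error, so we take $W=I$. Write $\Sigma_k$ for the set of vectors with at most $k$ nonzero entries, where $1\le k\le n$. Define

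$$\mathcal R(f;x,\sigma)=\frac{\mathbb E\|f(x+\sigma\xi)-x\|_2^2}{n\sigma^2},\qquad \mathcal R(f,\sigma)=\sup_{x\in\Sigma_k}\mathcal R(f;x,\sigma).$$

The identity has risk $1$. We call $f$ *pivotal* if $\sup_{\sigma>0}\mathcal R(f,\sigma)<1$. The letters $c,C$ denote positive absolute constants that may change between lines.

**Assumption 2.** Each activation is Borel, is bounded on bounded sets, and has an affine asymptote at each of $\pm\infty$.

This covers ReLU, leaky ReLU, soft and hard thresholding, GELU, softplus and the sigmoid.

### A. Rigidity

**Theorem 1.** Let $L\ge2$ and $N\ge n\ge3$, and suppose that

$$N\ln^3N\le\frac{(k/n)^3}{20000\,L^4}\;k^{1+\frac1{2^{L-1}-1}}.\tag{3}$$

Let $g$ be a ReLU network of depth $L$ and size $N$ that vanishes at every $x\in\Sigma_k$ with $\|x\|_2<1$. Then $g$ vanishes on an $\mathbb R^n$-neighborhood of one such $x$.

*Proof of Theorem 1.* Every function $a$ computed in the network is continuous and piecewise affine. At a point $x$, there is therefore a positively homogeneous function $a'$ such that $a(x+z)=a(x)+a'(z)$ for all small $z$.

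Call neuron $j$ *critical* at $x$ if $a_j(x)=0$. Let $B_j$ be the set of variables on which $a_j'$ depends. If $x$ moves by a small enough amount, no new neuron becomes critical and no set $B_j$ grows. All moves below are this small and stay inside the open unit ball.

Near $x$, a noncritical neuron equals either zero or its pre-activation. Hence, if $a$ is affine in the input and the first $\ell$ layers, then $a'$ lies in the span of

$$\mathcal U_\ell=\{z_1,\dots,z_n\}\cup\{\mathrm{ReLU}(a_j'(z)):\ j\text{ critical in layers }1,\dots,\ell\}.\tag{4}$$

Set $\alpha=12L(n/k)\ln N$ and $\beta=5LN/k$, and define

$$s_0=D_0=1,\qquad s_{\ell+1}=\alpha D_\ell s_\ell,\qquad D_{\ell+1}=\beta s_{\ell+1}.$$

Say that $x$ is *$\ell$-local* if the critical neurons in the first $\ell$ layers have $|B_j|\le s_\ell$, and each variable lies in at most $D_\ell-1$ of their sets $B_j$. Small moves preserve this property, and the origin is $0$-local.

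We show how to move from an $\ell$-local point to an $(\ell+1)$-local point while changing at most $k/(2L)$ coordinates. Write $s=s_\ell$, $D=D_\ell$ and $s'=s_{\ell+1}\ge s$.

*Step 1: sparse test directions.* Fix an $\ell$-local point and a variable $i$. Let $z^{(i)}$ be $z$ with entry $i$ set to zero, and put $\nabla_iu(z)=u(z)-u(z^{(i)})$. The space

$$E_i=\operatorname{span}\{\nabla_iu:u\in\mathcal U_\ell\}$$

has dimension at most $D$. Its elements are sums of functions of at most $s$ variables. By Lemma 1 in the Appendix, only the zero element vanishes on all $s$-sparse vectors. Evaluations at such vectors therefore span the dual of $E_i$, and at most $D$ of them form a basis.

Let $Z_i$ consist of these basis vectors $z$ together with the vectors $z^{(i)}$. It contains at most $2D$ vectors, all $s$-sparse. If $a'\in\operatorname{span}\mathcal U_\ell$ depends on $z_i$, then $\nabla_ia'\ne0$. Consequently $a'(z)\ne0$ for some $z\in Z_i$.

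*Step 2: removing neurons with many variables.* Call a neuron of layer $\ell+1$ *wide* if it is critical and $|B_j|>s'$. Suppose there are $m>0$ wide neurons, so that $s'<n$.

Some variable $i$ lies in at least $ms'/n$ of their sets $B_j$. By Step 1, one vector $z\in Z_i$ has $a_j'(z)\ne0$ for at least $ms'/(2nD)$ wide neurons. A small move in direction $z$ makes all of these noncritical and creates no wide neuron.

Repeat this at the new point. After $T$ moves, at most $N\exp(-Ts'/(2nD))$ wide neurons remain. The process thus ends after at most

$$1+\frac{2nD\ln N}{s'}\le\frac{3nD\ln N}{s'}$$

moves. It changes at most $3nDs\ln N/s'=k/(4L)$ coordinates.

*Step 3: removing variables shared by many neurons.* All critical neurons in the first $\ell+1$ layers now have $|B_j|\le s'$. Let $H$ be the set of variables that lie in more than $4LNs'/k$ of these sets. Then $|H|\le k/(4L)$.

In a small relatively open neighborhood of $x$ in $x+\mathbb R^H$, move to a point with the fewest critical neurons. By minimality, every neuron critical there stays critical under small moves in $\mathbb R^H$. Its function $a_j'$ therefore vanishes on $\mathbb R^H$.

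We claim that no critical $a_j'$ depends on $z_H$, and argue by induction on the layer. By (4) and the induction hypothesis, $a_j'(z)$ is a linear form $\langle w,z\rangle$ plus a function of $z_{H^c}$. Vanishing on $\mathbb R^H$ forces $w_H=0$, which proves the claim.

Each variable now lies in at most $4LNs'/k\le D_{\ell+1}-1$ of the sets in question. The point is $(\ell+1)$-local.

*Step 4: conclusion.* After $L$ rounds we reach an $L$-local point $x$ with $\|x\|_0\le k/2$. Put $p=2^{L-1}-1$. Condition (3) gives $\alpha^3\beta\le k^{1/p}/2$, and solving the recursion gives

$$s_L=\alpha(\alpha^2\beta)^p\le(\alpha^3\beta)^p\le k/2.$$

By (4), each component of $g'$ is a sum of functions of at most $k/2$ variables. By hypothesis, $g(x)=0$ and $g'$ vanishes on all $(k/2)$-sparse vectors. Lemma 1 gives $g'\equiv0$. ∎

### B. All noise levels

**Theorem 2.** Let $f$ be a network of depth $L$ and size $N$. Suppose that either $L=1$, or $L\ge2$, $N\ge n\ge3$ and (3) holds.

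1. If $f$ is a ReLU network, then some $x\in\Sigma_k$ with $\|x\|_2<1$ satisfies $\liminf_{\sigma\to0}\mathcal R(f;x,\sigma)\ge1$.
2. If $f$ is a bias-free ReLU network, then $\mathcal R(f,\sigma)\ge1$ for every $\sigma>0$.
3. Under Assumption 2, $\liminf_{\sigma\to\infty}\mathcal R(f,\sigma)\ge1$.

In each case $f$ is not pivotal.

*Proof of Theorem 2.* Item 1: If $f(x)\ne x$ for some $x\in\Sigma_k$ in the open unit ball, Fatou's lemma gives $\mathcal R(f;x,\sigma)\to\infty$. Otherwise $g(y)=f(y)-y$ vanishes at all these points.

For $L\ge2$, Theorem 1 shows that $f$ is the identity near one such point, and Fatou's lemma gives the claim.

For $L=1$, consider $g'$ at the origin. Since $\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)=t$, the map $g'(z)-g'(-z)$ is linear. It vanishes on the coordinate axes, so $g'$ is even and $\mathbb E\langle\xi,g'(\xi)\rangle=0$. Therefore

$$\liminf_{\sigma\to0}\mathcal R(f;0,\sigma)\ge\tfrac1n\mathbb E\|\xi+g'(\xi)\|_2^2\ge1.$$

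Item 2: By homogeneity, $\mathcal R(f,\sigma)$ does not depend on $\sigma$. Apply Item 1.

Item 3: Suppose $\psi$ has asymptotic slopes $s_\pm$, and put $\psi_\infty(u)=s_-u+(s_+-s_-)\mathrm{ReLU}(u)$. For each $\epsilon>0$ we have $|\psi(u)-\psi_\infty(u)|\le\epsilon|u|+C_\epsilon$.

Induction over the layers gives $f(ty)/t\to f_\infty(y)$ as $t\to\infty$. Here $f_\infty$ is a bias-free ReLU network of depth $L$ and size $N$, with the terms $s_-u$ absorbed into skip connections. For each $x\in\Sigma_k$, Fatou's lemma gives

$$\liminf_{\sigma\to\infty}\mathcal R(f;\sigma x,\sigma)\ge\mathcal R(f_\infty;x,1).$$

Take the supremum over $x$ and apply Item 2. ∎

### C. A bounded range of noise levels

For one hidden layer, the architecture of (1), two noise levels already force a large width. At the lower level we ask only that the network do no harm.

**Theorem 3.** Let $f$ have depth $1$ and size $N$ and satisfy Assumption 2. Let $\sigma_1=\Lambda\sigma_0$, and suppose that $q=\lfloor64n/\Lambda^2\rfloor+1\le k/4$. If $\mathcal R(f,\sigma_0)\le1$ and $\mathcal R(f,\sigma_1)\le1/4$, then

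$$N>\frac{k^2}{32q}\ge\frac{(k/n)^2}{2080}\;n\min\{\Lambda^2,n\}.$$

*Proof of Theorem 3.* Let $w_j$ be the input weight vector of neuron $j$. Suppose that $N\le k^2/(32q)$.

*Step 1: saturating dense neurons.* Form a set $T$ from $\lfloor k/2\rfloor$ independent uniform coordinates. Say that neuron $j$ *survives* if the support of $w_j$ misses $T$. If $\|w_j\|_0=s$, this has probability at most $\exp(-sk/(3n))$. Since $s\exp(-sk/(3n))\le2n/k$, we can fix $T$ such that

$$\sum_{j\text{ survives}}\|w_j\|_0\le2nN/k.\tag{5}$$

Choose $x_0\in\mathbb R^T$ with $\langle w_j,x_0\rangle\ne0$ for every neuron that does not survive. By Assumption 2, for each $z$,

$$f(tx_0+z)-tx_0=tv+\tilde f(z)+o(1)\qquad(t\to\infty).$$

Here $v$ is a fixed vector, and $\tilde f$ is a depth-one network containing only the surviving neurons. Fatou's lemma and the bounded risk force $v=0$. Fatou's lemma then shows that $\tilde f$ obeys both risk bounds on $(k/2)$-sparse signals. Put $g(y)=\tilde f(y)-y$.

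*Step 2: choosing coordinates.* By (5), at most $n/4$ coordinates feed more than $8N/k$ surviving neurons. By the risk bound at $x=0$, at most $4n/9$ coordinates have $\mathbb E\tilde f_i(\sigma_1\xi)^2>9\sigma_1^2/16$. Choose a set $I$ of $q\le n/4$ coordinates of neither kind. The Cauchy–Schwarz inequality gives

$$\sum_{i\in I}\mathbb E[\xi_ig_i(\sigma_1\xi)]\le-q\sigma_1/4.\tag{6}$$

The set $J$ of surviving neurons fed by $I$ has $|J|\le8Nq/k\le k/4$.

*Step 3: imitating strong noise by a sparse signal.* The matrix $(w_{ji})_{j\in J,\,i\notin I}$ has a column basis of size at most $|J|$. Hence there is a linear map $\Pi$ on $\mathbb R^{I^c}$, with $|J|$-sparse values, such that $\langle w_j,\Pi u\rangle=\langle w_j,u\rangle$ for all $j\in J$.

Write $\sigma_1\xi=\zeta+\sigma_0\xi'$, where $\zeta\sim\mathcal N(0,(\sigma_1^2-\sigma_0^2)I_n)$ and $\xi'\sim\mathcal N(0,I_n)$ are independent. Set

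$$x=\zeta_I+\Pi\zeta_{I^c},\qquad y=x+\sigma_0\xi'.$$

The signal $x$ is $(k/2)$-sparse and independent of $\xi'$. The risk bound at $\sigma_0$ therefore gives $\mathbb E\|g(y)\|_2^2\le4n\sigma_0^2$.

The vectors $y$ and $\sigma_1\xi$ agree on $I$, and they give the same input to every neuron in $J$. Thus $g(y)-g(\sigma_1\xi)$ is a function of $(\zeta_{I^c},\xi'_{I^c})$ and is independent of $\xi_I$. It follows that (6) also holds with $g(y)$ in place of $g(\sigma_1\xi)$.

By Cauchy–Schwarz, $q\sigma_1/4\le2\sigma_0\sqrt{qn}$. This says $q\le64n/\Lambda^2$, a contradiction. The second inequality of the theorem follows from $q\le65\max\{n/\Lambda^2,1\}$. ∎

## IV. Computational algorithm

We now construct denoisers to compare with these bounds.

**Assumption 3.** We have $k=\lfloor\delta n\rfloor\ge1$, $\delta\le\delta_0$ and $n\ge n_0$. Here $\delta_0$ is a sufficiently small and $n_0$ a sufficiently large absolute constant.

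Write $y=x+e$, $\nu=\|e\|_2/\sqrt n$ and $\tau=2\sqrt{\ln(1/\delta)}$. Consider the following two properties, required for all $x\in\Sigma_k$, $e\in\mathbb R^n$ and $\sigma>0$.

- **(T1)** Each $f_i(y)$ lies between $0$ and $y_i$, and $|f_i(y)-y_i|\le C\tau\nu$.
- **(T2)** If $\nu^2\le2\sigma^2$ and at most $n/8$ entries have $|y_j|<\sigma/10$, then $f_i(y)=0$ whenever $|y_i|\le\tau\sigma$.

By Lemma 2, they imply the optimal rate

$$\sup_{\sigma>0}\mathcal R(f,\sigma)\le C\delta\ln(1/\delta)<1.\tag{7}$$

### A. Self-normalization and two hidden layers

**Theorem 4.** Under Assumption 3, the bound (7) is attained by the exact solution of (2) with $\lambda=15\tau/\sqrt n$. It is also attained by a bias-free ReLU network of depth $2$ and size $7n^2$.

The first statement is of the type proved in [4]. We include the short argument.

*Proof of Theorem 4.* The optimality conditions of (2) give $\hat z=S_t(y)$ with $t=\lambda\|y-\hat z\|_2$. Moreover, $t=0$ is possible only if $\lambda^2\|y\|_0\le1$. We have

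$$t^2=\lambda^2\sum_j\min(y_j^2,t^2)\le\lambda^2(kt^2+n\nu^2).$$

Since $\lambda^2k\le1/2$, this gives (T1).

Under the hypothesis of (T2), we have $t>0$ and $t^2\ge(\lambda^2n/2)\min(\sigma^2/100,t^2)$. As $\lambda^2n/2>1$, the minimum equals $\sigma^2/100$. Hence $t\ge\tau\sigma$, which gives (T2).

For the ReLU network we use the identity

$$\min(|u|,|v|)=|u|+|v|-\tfrac12|u+v|-\tfrac12|u-v|.\tag{8}$$

Since $|u|=2\,\mathrm{ReLU}(u)-u$, a first layer of $2n^2+n$ neurons provides $y_i^\pm=\mathrm{ReLU}(\pm y_i)$ and

$$c_i=\frac4n\sum_j\min(|y_i|,10\tau|y_j|)-|y_i|\le3|y_i|.$$

The second layer computes

$$r_i^\pm=\mathrm{ReLU}(c_i-3y_i^\mp)-\mathrm{ReLU}(c_i-|y_i|-3y_i^\mp).$$

The output is

$$f_i=y_i-r_i^++r_i^-=y_i-\operatorname{sign}(y_i)\min(\mathrm{ReLU}(c_i),|y_i|).$$

At most $k+n/9\le n/4$ entries have $|y_j|>3\nu$. Hence $c_i\le120\tau\nu$, which gives (T1). In the situation of (T2), at least half of the minima equal $|y_i|$. Then $c_i\ge|y_i|$ and $f_i=0$. ∎

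### B. A deep estimator of the noise level

The preceding network compares all pairs of coefficients. With more layers, we can sample the comparisons and repeatedly reduce the number of estimates that the signal contaminates.

**Theorem 5.** Under Assumption 3, for every $L\ge3$ there is a bias-free ReLU network of depth $L$ and size

$$C\,n^{1+\frac1{F_L-1}}\ln^{15}n$$

that satisfies (7).

*Proof of Theorem 5.* Once $F_L-1\ge\ln n$, increasing $L$ changes the bound by at most a constant factor. We may therefore assume $L\le\ln n$. Set

$$J=L-1,\qquad\rho=n^{1/(F_L-1)},\qquad\theta=10^{-5},\qquad\eta=\ln^{-2}n,$$

$$\gamma=3\eta^{-2}\ln n,\qquad\zeta=\frac{\eta^2}{12\gamma},\qquad M=\frac{2\gamma n\rho}{\zeta}=216\,n\rho\ln^{14}n.$$

Let $H_\ell=n\rho^{1-F_{\ell+1}}$. Then

$$H_0=H_1=n,\qquad H_J=1,\qquad H_\ell H_{\ell-1}=n\rho H_{\ell+1}.\tag{9}$$

Put $Q_1=n$ and $Q_{\ell+2}=\lceil H_\ell\rceil$ for $0\le\ell\le J-2$.

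*Step 1: the network.* We define nonnegative *estimates* $G^\ell_q$, for $q\in[Q_\ell]$, and nonnegative *references* $X^\ell_p$, for $p\in[Q_{\ell+2}]$. Start with $G^1_i=X^0_i=X^1_i=|y_i|$ and set

$$G^{\ell+1}_p=\mathrm{ReLU}\Big(\operatorname*{avg}_{q\in\Gamma_\ell(p)}\min(X^{\ell-1}_p,G^\ell_q)-\theta_\ell X^{\ell-1}_p\Big)\qquad(1\le\ell<J),\tag{10}$$

$$X^\ell_p=\operatorname*{avg}_{q\in\Gamma'_\ell(p)}G^\ell_q\qquad(2\le\ell\le J-2).$$

Here $\theta_1=3\theta$, and $\theta_\ell=2\eta$ for $\ell\ge2$. The lists $\Gamma_\ell(p)$ and $\Gamma'_\ell(p)$ have entries in $[Q_\ell]$ and are fixed in advance by Lemma 3. Their respective lengths are

$$t_\ell=\lceil M/Q_{\ell+1}\rceil,\qquad t'_\ell=\lceil\gamma Q_\ell/(\eta Q_{\ell+2})\rceil.$$

The output is

$$f(y)=S_{300\tau\hat\sigma}(y),\qquad\hat\sigma=\operatorname*{avg}_qG^J_q.$$

For $\ell=1$, the minima in (10) are computed in layer $1$ by (8). For $\ell\ge2$, write $G_q^\ell=\mathrm{ReLU}(A)$. Both $A$ and $X=X_p^{\ell-1}\ge0$ are linear in the input and the first $\ell-1$ layers, and

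$$\min(X,\mathrm{ReLU}(A))=\mathrm{ReLU}(A)-\mathrm{ReLU}(A-X).$$

Each minimum thus costs one more neuron in layer $\ell$, the same layer as $G^\ell_q$. Consequently $G^{\ell+1}$ lies in layer $\ell+1$, and the final thresholding lies in layer $L$. Each layer has at most $CM$ neurons, which gives the size bound.

*Step 2: no final estimate is too large.* Let $b\ge0$ be any number exceeded by at most $2\theta n$ of the $|y_i|$. Call an estimate *high* if it exceeds $b$. We claim that for $\ell\ge2$, at most $\zeta H_\ell$ estimates at level $\ell$ are high.

At level $1$, and inductively at level $\ell$, there are at most $H_\ell$ high estimates, and their fraction is at most $\theta_\ell-\eta$. If at most a fraction $\theta_\ell$ of the list $\Gamma_\ell(p)$ is high, the average in (10) is at most $b+\theta_\ell X_p^{\ell-1}$. Then $G_p^{\ell+1}\le b$. By Lemma 3 and (9), the number of other lists is at most

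$$\frac{\gamma H_\ell}{t_\ell}\le\frac{2\gamma H_\ell H_{\ell-1}}M=\zeta H_{\ell+1}.$$

This proves the claim. Since $\zeta H_J<1$, we obtain $\hat\sigma\le b$. The choice $b=\nu/\sqrt\theta$ is admissible because $\delta\le\theta$, and it gives (T1).

*Step 3: most final estimates are large enough.* Assume the hypothesis of (T2) and take $b=\sigma\sqrt{2/\theta}$. Let $\beta_\ell=1/4$ for $\ell\le3$ and $\beta_\ell=3\eta$ for $\ell\ge4$. Define

$$\mu_1=\sigma/10,\qquad\mu_{\ell+1}=(1-\beta_\ell-\eta)\mu_\ell-\theta_\ell b.$$

Then $\mu_2\ge\sigma/40$. For $n\ge n_0$ and every $\ell\le J$,

$$\mu_\ell\ge(1-4L\eta)\sigma/160-2L\eta b\ge\sigma/200.$$

We prove by induction that all but a fraction $\beta_\ell$ of the estimates at level $\ell$ are at least $\mu_\ell$. This holds for $\ell=1$.

For the inductive step, we first bound the fraction of references $X_p^{\ell-1}$ outside $[\mu_\ell,b]$. For $\ell\le2$, it is at most $1/8+2\theta$. For $\ell\ge3$, it is at most $2\eta$, for two reasons.

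- Each estimate occurs at most $12\gamma/\eta$ times in the lists $\Gamma'_{\ell-1}$. By Step 2, at most $\eta Q_{\ell+1}$ of these lists contain a high estimate.
- By Lemma 3, all but $\gamma Q_{\ell-1}/t'_{\ell-1}\le\eta Q_{\ell+1}$ of the lists have average at least $(1-\beta_{\ell-1}-\eta)\mu_{\ell-1}\ge\mu_\ell$.

Next, in all but $\gamma Q_\ell/t_\ell\le\eta Q_{\ell+1}$ of the lists $\Gamma_\ell(p)$, at least a fraction $1-\beta_\ell-\eta$ of the estimates are at least $\mu_\ell$. If such a list has its reference in $[\mu_\ell,b]$, then (10) gives $G_p^{\ell+1}\ge\mu_{\ell+1}$. The exceptional fractions sum to at most $\beta_{\ell+1}$, which completes the induction.

We conclude that $\hat\sigma\ge\frac34\cdot\frac\sigma{200}\ge\frac\sigma{300}$. This gives (T2). ∎

**Corollary 1.** Fix $\delta\le\delta_0$ and let $k=\lfloor\delta n\rfloor$. As $n\to\infty$, the least depth $L^*$ of a pivotal ReLU network of size $n\ln^{16}n$ satisfies

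$$(1-o(1))\log_2\ln n\le L^*\le1.45\log_2\ln n.$$

The lower bound holds for all activations satisfying Assumption 2.

*Proof.* Fix $\epsilon>0$. If $2\le L\le(1-\epsilon)\log_2\ln n$, then $n^{1/(2^{L-1}-1)}\ge\exp(\ln^\epsilon n)$. So (3) holds for large $n$, and Theorem 2 applies. That theorem also excludes $L=1$.

For the upper bound, apply Theorem 5 with the least $L$ such that $F_L-1\ge\ln n$. It remains to note that $1/\log_2\frac{1+\sqrt5}2<1.45$. ∎

### C. One hidden layer on a bounded range

The next result shows that the exponent $2$ in Theorem 3 cannot be raised uniformly in $\delta$.

**Theorem 6.** Let Assumption 3 hold, let $\sigma_0>0$ and $\Lambda\ge2$, and put $\varepsilon(\delta)=8/\log_2\frac1{32\delta}$. There is a ReLU network $f$ of depth $1$ and size

$$C\,n\,\Lambda^{2+\varepsilon(\delta)}\ln\Lambda$$

such that $\mathcal R(f,\sigma)\le1/4$ for all $\sigma\in[\sigma_0,\Lambda\sigma_0]$.

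*Proof of Theorem 6.* Rescale so that $\sigma_0=1$. Let $K\ge3$ and $r_0\ge4$ be large absolute constants, chosen before $\delta_0$. Put

$$S=4K\Lambda,\qquad r=\max\Big\{r_0,\Big\lceil\frac{4\ln\Lambda}{\ln(1/(32\delta))}\Big\rceil\Big\}.$$

*Step 1: a network of infinite width.* Define

$$\psi(t)=\int_0^St\exp\Big(-\frac{t^2}{2s^2}\Big)\frac{ds}s=\int_0^\infty\frac{\sin\omega t}{\omega^2}\chi(S\omega)\,d\omega,$$

where $\chi(v)=\sqrt{2/\pi}\int_0^vs^2\exp(-s^2/2)\,ds$. The second expression follows from the Fourier transform of a Gaussian. Direct integration gives

$$\|\psi'\|_{L^1}\le3S,\qquad\int_0^\infty\frac{\chi(S\omega)}{\omega^2}\,d\omega\le S,\qquad0.99\le\chi(v)\le1\quad(v\ge4).$$

Let $P(u)=\mathbb P(\mathrm{Bin}(r,\frac{1-u}2)\ge r/4)$ for $|u|\le1$. This is a polynomial $\sum_jp_ju^j$ with $\sum_j|p_j|\le2^r$. Set

$$\phi_y(\omega)=\frac1n\sum_l\cos(3K\omega y_l),\qquad h(\omega)=\chi(S\omega)P(\phi_y(\omega))\in[0,1],$$

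$$\Phi_i(y)=\frac1{\ln K}\int_0^\infty\frac{\sin\omega y_i}{\omega^2}h(\omega)\,d\omega,\qquad\bar f(y)=y-\Phi(y).$$

*Step 2: its risk.* Fix $x\in\Sigma_k$ and $\sigma\in[1,\Lambda]$. The number $p=(1-\phi_y(\omega))/2$ is at most $\delta+\frac94K^2\omega^2\nu^2$. Separating cases according to the larger summand gives

$$P(\phi_y(\omega))\le\min\{1,(16p)^{r/4}\}\le\Lambda^{-1}+\min\{1,72K^2\omega^2\nu^2\}.$$

It follows that

$$\int_0^\infty\frac{h(\omega)}{\omega^2}\,d\omega\le17K(1+\nu).\tag{11}$$

In particular, $\|\bar f_i-x_i\|_{L^2}\le35K\sigma$ for every $i$.

Let $\omega_0=1/(K\sigma)$ and $\omega_1=1/\sigma$. For $\omega\ge\omega_0$, we have $S\omega\ge4$ and $|\mathbb E\phi_y(\omega)|\le\exp(-9/2)$. Hoeffding's inequality shows that $\phi_y(\omega)\le0.2$ with probability at least $1-\exp(-cn)$. It also gives $P(u)\ge1-\exp(-cr)$ for $u\le0.2$. Hence $\|1-h(\omega)\|_{L^4}\le0.02$ for $\omega\ge\omega_0$.

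Suppose $x_i=0$, and split the integral defining $\Phi_i$ at $\omega_0$ and $\omega_1$. On the first part use $|\sin\omega e_i|\le\omega_0|e_i|$ and (11). On the second use $|\sin t-t|\le t^2$ and $\ln(\omega_1/\omega_0)=\ln K$. The third part is at most $\sigma$ in absolute value. This yields

$$|\Phi_i-e_i|\ln K\le\frac{17|e_i|(1+\nu)}\sigma+\frac{e_i^2}\sigma+|e_i|\int_{\omega_0}^{\omega_1}\frac{1-h(\omega)}\omega\,d\omega+\sigma.$$

By the Minkowski and Hölder inequalities, $\|\bar f_i\|_{L^2}\le C\sigma/\ln K+0.03\sigma$. This is at most $\sigma/10$ for large $K$. Therefore

$$\mathcal R(\bar f,\sigma)\le0.01+(35K)^2\delta\le1/16.\tag{12}$$

*Step 3: sampling neurons.* Let $l_1,l_2,\dots$ be uniform indices and $\epsilon_1,\epsilon_2,\dots$ uniform signs, all independent. Expanding $P$ gives

$$\Phi_i(y)=\frac1{\ln K}\sum_jp_j\,\mathbb E\,\psi\Big(y_i+3K\sum_{m\le j}\epsilon_my_{l_m}\Big).$$

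Also $\psi(t)=\int\psi'(b)\mathbf 1\{t>b\}\,db$. With $B=3S2^r\le C\Lambda^{1+\varepsilon(\delta)/2}$, we can therefore write

$$\Phi_i(y)=B\,\mathbb E\big[v\,\mathbf 1\{\langle w,y\rangle>b\}\big].$$

Here $|v|\le1$, and the law of $(v,w,b)$ depends on $i$ but not on $y$.

Replace the step function by the ramp

$$\frac{\mathrm{ReLU}(t)-\mathrm{ReLU}(t-\kappa)}\kappa=\int_0^1\mathbf 1\{t>\kappa s\}\,ds.$$

Since $\psi$ is uniformly continuous, a small enough $\kappa>0$ changes each $\Phi_i$ by at most $1/8$, uniformly in $y$. Now replace the expectation, for each $i$, by an average of $M\ge2$ independent samples. Let $Z$ be the supremum over $y\in\mathbb R^n$ of the Euclidean sampling error.

Symmetrization, followed by convexity in the ramp integral, gives

$$\mathbb EZ\le\frac{2B}M\,\mathbb E\max_I\|U^I\|_2,\qquad U^I_i=\sum_{m\le M}\epsilon_{im}v_{im}I_{im}.$$

The $\epsilon_{im}$ are fresh independent signs. The maximum is over the indicator patterns $I$ of the $nM$ sampled half-spaces, as $(y,s)$ ranges over $\mathbb R^{n+1}$. There are at most $\sum_{j\le n+1}\binom{nM}j\le(3M)^{2n}$ patterns.

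Given the samples and a pattern, the $U_i^I$ are independent and sub-Gaussian, with $\mathbb E\exp((U_i^I)^2/(4M))\le\sqrt2$. Jensen's inequality gives $\mathbb E\max_I\|U^I\|_2^2\le10Mn\ln(3M)$. Hence

$$\mathbb EZ\le2B\sqrt{10n\ln(3M)/M}\le\sqrt n/8\qquad\text{for }M=\lceil CB^2\ln B\rceil.$$

Some choice of samples therefore gives a network $f$ with $2nM$ neurons and $\sup_y\|f(y)-\bar f(y)\|_2\le\sqrt n/4$. Together with (12) and $\sigma\ge1$, this proves the theorem. ∎

## V. Conclusion

The self-normalizing layer of [1] has an advantage that no choice of weights can give an ordinary network of constant depth and comparable size. For orthogonal transforms and a small fixed sparsity ratio, pivotal denoising is impossible with one hidden layer and takes about $n^2$ neurons with two. Nearly linear size is first reached at depth $\Theta(\log\log n)$. On a bounded range with $25/\sqrt\delta\le\Lambda\le\sqrt n$, the number of neurons per coordinate that one hidden layer needs for a fourfold gain grows essentially as the ratio of the extreme noise variances.

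All lower bounds here concern worst-case signals, and the constants have not been optimized. Two questions remain open. For $L\ge3$, the exponents $1/(2^{L-1}-1)$ and $1/(F_L-1)$ do not match. For deep networks with biases, Theorem 2 concerns an unbounded range of noise levels, and it does not say how wide a finite range must be before failure occurs.

## Appendix: Lemmas

**Lemma 1.** Let $g:\mathbb R^n\to\mathbb R$ be a finite sum of functions, each depending on at most $s$ variables. If $g$ vanishes on all $s$-sparse vectors, then $g\equiv0$.

*Proof.* Otherwise choose $z$ with $g(z)\ne0$ and with support $T$ of least size. Then $|T|>s$, so every summand of $g$ ignores some variable in $T$. It follows that

$$\sum_{A\subseteq T}(-1)^{|T\setminus A|}g(z_A)=0,$$

where $z_A$ agrees with $z$ on $A$ and is zero elsewhere. By minimality, the left side equals $g(z)$, a contradiction. ∎

**Lemma 2.** Under Assumption 3, properties (T1) and (T2) imply (7).

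*Proof.* Take $e=\sigma\xi$. By (T1), each coordinate in the support of $x$ contributes at most $2\sigma^2+C\tau^2\sigma^2$ to the squared error.

Let $\mathcal A$ be the event in the hypothesis of (T2). The $y_j$ are independent, and $\mathbb P(|y_j|<\sigma/10)<0.08$. Hoeffding's inequality and the chi-square tail bound give $\mathbb P(\mathcal A^c)\le2\exp(-cn)$.

Off the support of $x$, properties (T1) and (T2) give

$$f_i^2\le e_i^2\mathbf 1\{|e_i|>\tau\sigma\}+e_i^2\mathbf 1_{\mathcal A^c}.$$

The first term has mean at most

$$\sigma^2\exp(-\tau^2/4)\,\mathbb E[\xi_i^2\exp(\xi_i^2/4)]=2^{3/2}\delta\sigma^2.$$

By Cauchy–Schwarz, the second terms have total mean at most $n\sigma^2\sqrt{3\,\mathbb P(\mathcal A^c)}\le C\sigma^2$. Adding the contributions and using $\delta n\ge1$ proves (7). ∎

**Lemma 3.** Let $n\ge3$, $\eta>0$, $\gamma=3\eta^{-2}\ln n$, $1\le P\le Q\le n$ and $t\ge\gamma Q/P$. There are $P$ lists, each with $t$ entries from $[Q]$ and with repetitions allowed, such that:

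1. for every $S\subseteq[Q]$, at most $\gamma|S|/t$ lists have more than a fraction $|S|/Q+\eta$ of their entries in $S$;
2. each element occurs at most $6Pt/Q$ times in total.

*Proof.* Choose all entries independently and uniformly. Item 1 is trivial for $S=\emptyset$. For $s\ge1$, let $r$ be the least integer exceeding $\gamma s/t$. By Hoeffding's inequality, the probability that some set of size $s$ has $r$ exceptional lists is at most

$$n^sn^r\exp(-2\eta^2tr)\le n^s\exp(-\eta^2tr)\le n^{-2s}.$$

The number of occurrences of an element is binomial with mean $Pt/Q\ge\gamma$. By Chernoff's bound, it exceeds six times its mean with probability at most $2^{-6\gamma}$. If $\eta\le1$, this is at most $n^{-4}$. The total failure probability is then at most $\sum_{s\ge1}n^{-2s}+n^{-3}<1$.

If $\eta>1$, Item 1 is automatic, and Item 2 can fail unless $Pt\ge Q/6$. The lemma should therefore be read with the restriction $\eta\le1$. It is applied only with $\eta=\ln^{-2}n<1$. ∎
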